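\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cx}{\le_{\mathrm{cx}}}
\newcommand{\Lim}{\operatorname{Lim}}
\newcommand{\one}{\mathbf 1}

\title{Conformal Coverage Laws under Exchangeability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The calibration-conditional coverage of split conformal prediction has a beta law when the scores are continuous and i.i.d. We determine which laws it can have when the scores are only exchangeable. At a fixed calibration size they are, up to closure, exactly the laws below the beta law in convex order. This gives the smallest Wasserstein beta neighborhood containing all exchangeable models, and shows that bad calibration can become up to $e$ times more likely, but no more. Across calibration sizes there is a sharp transition. Every law below the normal in convex order can persist, as a standardized coverage law, for $o(\sqrt n)$ consecutive sizes. The laws that can persist for order $\sqrt n$ sizes are exactly the limits of laws of posterior mean residuals in the Gaussian location model. Consequently, for every exchangeable sequence, the coverage law is close to this smaller class at all but $O(\sqrt L)$ of the first $L$ calibration sizes, and this count is optimal. In the smaller class the factor $e$ disappears from the far tail.
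\end{abstract}

\section{Introduction}

Split conformal prediction sorts calibration scores $\cC_n=(T_1,\dots,T_n)$ as $T_{n:1}<\dots<T_{n:n}$ and covers a new observation when its score is at most $T_{n:k}$. If the scores are exchangeable and have no ties, this happens with probability $k/(n+1)$. That number is the mean of the \emph{realized coverage}
\[
 D_{n,k}:=\P(T_{n+1}\le T_{n:k}\mid\cC_n),
\]
whose law we denote by $\nu_{n,k}$. For i.i.d.\ scores, $\nu_{n,k}$ equals $\beta_{n,k}:=\operatorname{Beta}(k,n+1-k)$ \citep{vovk}. \citet{ramos} propose measuring departures from the i.i.d.\ model by the Wasserstein distance between $\nu_{n,k}$ and $\beta_{n,k}$, and they study this distance under shift, clustering and mixing.

Their framework raises a question about the standard assumption of conformal prediction:
\begin{quote}
\emph{Which laws $\nu_{n,k}$ are compatible with exchangeability?}
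\end{quote}
The marginal coverage gap is zero in this setting, yet $\nu_{n,k}$ need not be beta. For an infinite exchangeable sequence, the long-run fraction of covered test scores has law $\beta_{n,k}$, and $D_{n,k}$ is its conditional expectation given $\cC_n$. Hence $\nu_{n,k}$ lies below $\beta_{n,k}$ in convex order. One would expect further restrictions, since the observer sees only $n$ conditionally i.i.d.\ numbers, and these same numbers determine the threshold.

We show that at one calibration size there are, up to closure, no further restrictions. This affects bad-calibration probabilities. With $n=30$ and $k=28$, realized coverage below $0.85$ has probability about $0.15$ for i.i.d.\ scores, while its supremum over infinite exchangeable sequences is about $0.38$. Restrictions do appear when the same sequence is examined at neighboring calibration sizes, and we identify them as well.

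The paper has three main results. First, we characterize the closure of the possible laws of the whole vector $(D_{n,1},\dots,D_{n,n})$, for finite and for infinite exchangeable sequences (Theorem~\ref{thm:fixed}). Second, for every window length $w_n=o(n)$, we characterize the limit laws that can be sustained over the sizes $n,\dots,n+w_n$. There are only two answers, and the transition occurs at $w_n\asymp\sqrt n$ (Theorem~\ref{thm:window}). Third, we find the optimal order of the number of sizes at which a sequence can be far from the smaller class (Theorem~\ref{thm:count}). None of these results requires any regularity of the de Finetti measure. As applications, we obtain exact worst-case bad-calibration probabilities and exact Wasserstein radii.

\subsection{Related work}

\paragraph{The beta law and exchangeability.}
The usual calibration-conditional guarantee assumes independence \citep[see][Thm.~4.1]{abb}. \citet{marques} proves that under exchangeability the empirical coverage of a test batch is beta-binomial, with a beta limit. This is the extension mentioned by \citet{ramos}. It concerns coverage given the calibration sample \emph{and} the latent score distribution. The variable $D_{n,k}$ conditions on the sample alone, and to our knowledge its possible laws have not been determined.

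\paragraph{Convex order and posterior predictive probabilities.}
\citet{meng} shows that posterior predictive $p$-values lie below the uniform law in convex order. The closest precedent for Theorem~\ref{thm:fixed} is the converse due to \citet{rdl}. Their construction uses a discrepancy that depends on the parameter, and they ask what happens if it may depend only on the data. The variable $D_{1,1}$ is a $p$-value of the latter kind, so our case $n=1$ shows that such $p$-values are already dense in the convex-order class. The constant vector $D_{n,k}=k/(n+1)$ is the assumption $A_{(n)}$ of \citet{hill}, which no countably additive exchangeable law without ties satisfies exactly \citep[see also][]{datta}.

\paragraph{Limits of predictive distributions.}
\citet{bpr} and \citet{bcpr} study the rescaled difference between the empirical and predictive distributions. They write it as a conditional expectation, as we do, and give sufficient conditions for convergence, typically to zero or to a mixture of Gaussians. We instead describe all limits that can occur at a conformal threshold. Our necessity argument is in the spirit of the convolution theorem of \citet{hajek}, and it borrows from that theory the use of local shifts and of a wide uniform prior. Here regularity is not assumed: exchangeability forces it at most sample sizes.

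\paragraph{Hiding ranks and sharing secrets.}
Our constructions combine two known devices. One is a random increasing sequence whose subsets reveal almost nothing about their ranks \citep{jakobsen,jsc,gst}. The other is additive secret sharing, applied separately to each qualified set \citep{isn}. The aim of revealing one function of several inputs and nothing else comes from the private simultaneous messages model of \citet{fkn}.

\section{Background}

\subsection{Exchangeable scores}

A \emph{score sequence} of length $N\le\infty$ is an exchangeable sequence of real random variables with no ties almost surely. Unless a length is stated, it is infinite. Write $[n]=\{1,\dots,n\}$.

For $n<N<\infty$, let $B^N_{n,k}$ be the fraction of $T_{n+1},\dots,T_N$ lying below $T_{n:k}$. If $a_1<\dots<a_n$ are the ranks of the calibration scores among all $N$ scores, then $B^N_{n,k}=(a_k-k)/(N-n)$. These ranks form a uniform $n$-subset of $[N]$.

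For $N=\infty$, de Finetti's theorem gives a continuous random distribution function $F$ such that the scores are i.i.d.\ given $F$. The variables $U_i=F(T_i)$ are i.i.d.\ uniform and independent of $F$. We set $B^\infty_{n,k}=U_{n:k}\sim\beta_{n,k}$.

In both cases, the law of $\mathbf B^N_n=(B^N_{n,k})_{k\le n}$ does not depend on the score sequence, and
\begin{equation}\label{eq:proj}
 \mathbf D_n:=(D_{n,k})_{k\le n}=\E[\mathbf B^N_n\mid\cC_n].
\end{equation}
By symmetry, $\cC_n$ can be replaced here by the sorted calibration sample.

For asymptotic statements, fix $\gamma\in(0,1)$, put $k_n=\lceil(n+1)\gamma\rceil$ and $\sigma^2=\gamma(1-\gamma)$, and consider only sizes with $k_n\le n$. Define
\[
 Z_n=\frac{\sqrt n\,(U_{n:k_n}-\gamma)}{\sigma},\qquad
 Y_n=\frac{\sqrt n\,(D_{n,k_n}-\gamma)}{\sigma}=\E[Z_n\mid\cC_n],\qquad
 \mu_n=\cL(Y_n).
\]
The moments of the beta law give $\sup_n\E Y_n^4\le\sup_n\E Z_n^4<\infty$. Let $R_n(t)=\#\{i\le n:U_i\le t\}$. The Bahadur representation in probability \citep{ghosh}, together with the bounded fourth moments, gives
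\begin{equation}\label{eq:bahadur}
 \Bigl\|Z_n-\frac{n\gamma-R_n(\gamma)}{\sigma\sqrt n}\Bigr\|_2\longrightarrow0.
\end{equation}
In particular,
\begin{equation}\label{eq:slow}
 \|Z_r-Z_n\|_2\longrightarrow0\qquad\text{as }n\to\infty\text{ and }r/n\to1.
\end{equation}
Throughout, $Z$ is standard normal, with density $\phi$ and distribution function $\Phi$.

\subsection{Convex Order and Conditional Expectations}

For laws on $\R^d$ with finite means, $\nu\cx\nu'$ means that $\int\psi\,d\nu\le\int\psi\,d\nu'$ for all convex $\psi$. It suffices to test Lipschitz $\psi$, so the order is preserved under limits in the Wasserstein distance $W_1$. We use two elementary facts, proved in Appendix~\ref{app:lemmas}.

\begin{lemma}[Stability]\label{lem:stab}
Let $H,H'$ be square-integrable, and let $X,X'$ be random elements of a common space, all defined on one probability space. Then
\[
 \bigl\|\E[H\mid X]-\E[H'\mid X']\bigr\|_1\le\|H-H'\|_1+4\|H\|_2\,\P(X\ne X')^{1/2}.
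\]
\end{lemma}

A \emph{step signal} is a function $s$ on $\R^d\times[0,1]$ that is constant on each cell of a finite rectangular grid. Below, $\xi$ is an independent uniform variable on $[0,1]$.

\begin{lemma}[Step Signals]\label{lem:step}
If $H$ is a square-integrable random vector and $\nu\cx\cL(H)$, then $\nu$ is a $W_1$ limit of laws of $\E[H\mid s(H,\xi)]$, with $s$ a step signal.
\end{lemma}

\subsection{Indistinguishable Order Statistics}

For $A=\{a_1<\dots<a_r\}$, write $z_A=(z_{a_1},\dots,z_{a_r})$. The next result is due to \citet{jakobsen}; see also \citet[Thm.~10]{jsc} and \citet[Lemma~2.4]{gst}.

\begin{theorem}[Rank Hiding]\label{thm:hide}
For every $M$ and $\varepsilon>0$, there are bounded random positive integers $z_1<\dots<z_M$ such that the laws of $z_A$ and $z_{A'}$ are within $\varepsilon$ in total variation whenever $|A|=|A'|$.
\end{theorem}

\section{Realized Coverage Laws under Exchangeability}

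\subsection{A Fixed Calibration Size}

By \eqref{eq:proj}, prescribing the coverage law amounts to controlling what the sample reveals about its own position in the population. We first show that this information can be chosen freely.

Fix $n\le M$ and a finite set of signals. A \emph{table} $S$ assigns a signal $S_A$ to each $n$-subset $A$ of $[M]$. For $A=\{a_1<\dots<a_r\}\subset[M]$ of any size, let
\[
 S^A=\bigl(S_{\{a_j:\,j\in J\}}\bigr)_{J\subset[r],\,|J|=n}.
\]
This array has a single entry if $r=n$, and it is empty if $r<n$.

\begin{proposition}[Encoding]\label{prop:encode}
For every $\varepsilon>0$, there are a constant $b$ and Markov kernels $\kappa_1,\dots,\kappa_M$ with the following properties.
\begin{enumerate}
\item[(i)] For each $r$, the measures $\kappa_r(s,\cdot)$ attached to distinct arrays $s$ have disjoint supports.
\item[(ii)] For every table $S$, there are random integers $0\le x_1<\dots<x_M\le b$ such that, for all $A\subset[M]$, the law of $x_A$ is within $\varepsilon$ of $\kappa_{|A|}(S^A,\cdot)$ in total variation.
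\end{enumerate}
\end{proposition}

Appendix~\ref{app:encode} contains the construction. By (i), conditioning on a draw from $\kappa_r(S^A,\cdot)$, made with fresh randomness, has the same effect as conditioning on $S^A$. Thus any $n$ of the numbers $x_i$ reveal the signal assigned to them and almost nothing else about their ranks.

\begin{theorem}[Coverage Laws at One Size]\label{thm:fixed}
Let $1\le n<N\le\infty$. As $T$ ranges over score sequences of length $N$, the $W_1$ closure of the laws of $\mathbf D_n$ is
\[
 \{\nu:\ \nu\cx\cL(\mathbf B^N_n)\}.
\]
Likewise, for each $k$, the closure of the laws $\nu_{n,k}$ is $\{\nu:\nu\cx\cL(B^N_{n,k})\}$. For $N=\infty$, this is $\{\nu:\nu\cx\beta_{n,k}\}$.
\end{theorem}

We prove this in Appendix~\ref{app:fixed}. When $N=n+1$, the variable $B^N_{n,k}$ is Bernoulli, so every law on $[0,1]$ with mean $k/(n+1)$ can be approached. Longer exchangeable extensions shrink the class through the beta-binomial laws.

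The closure cannot be omitted. If $N=\infty$ and $g$ is bounded and strictly increasing, conditioning on $F$ shows that
\[
 \operatorname{Cov}\bigl(D_{n,k},g(T_{n:k})\bigr)=\operatorname{Cov}\bigl(U_{n:k},g(F^{-1}(U_{n:k}))\bigr)>0.
\]
The point mass at $k/(n+1)$ is therefore approached but never attained.

\subsection{Consecutive Calibration Sizes}

The encoding is tuned to one sample size. An observer with $n+w$ scores can evaluate the signal on every subsample of size $n$, and can thereby move the threshold by about $w/n$ on the coverage scale. This is comparable to the spread of the beta law when $w\asymp\sqrt n$. To describe the effect, we introduce the following classes.

\begin{definition}[Sustained Limit Laws]
For a score sequence $T$ and nonnegative integers $w=(w_n)$, let
\[
 \Lim_w(T)=\Bigl\{\mu:\ \liminf_{n\to\infty}\ \max_{n\le r\le n+w_n}W_1(\mu_r,\mu)=0\Bigr\}.
\]
Let $\cK=\{\mu:\mu\cx\cL(Z)\}$. Let $\cG$ be the $W_1$ closure of the laws of
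\[
 \E[Z\mid Z+\Theta],
\]
where $\Theta$ is independent of $Z$ and takes finitely many values.
\end{definition}

The choice $w\equiv0$ gives all subsequential limits of $\mu_n$. The variable $\E[Z\mid Z+\Theta]$ is the observation minus the posterior mean in a Gaussian location model. Jensen's inequality gives $\cG\subset\cK$, and the next result shows that the inclusion is strict.

\begin{proposition}[The Gaussian Location Class]\label{prop:G}
\begin{enumerate}
\item[(i)] Let $V$ take values in a Polish space, let $\Theta$ be real, and let $(V,\Theta)$ be independent of $Z$. Then the law of $\E[Z\mid V,Z+\Theta]$ belongs to $\cG$.
\item[(ii)] If $\mu\in\cG$, then the support of $\mu$ is an interval or a point, and
\[
 \mu((-\infty,-z])\le q_{\cG}(z):=\frac{\phi(z)}{\phi(z)+z\Phi(z)},\qquad z>0.
\]
\end{enumerate}
\end{proposition}

See Appendix~\ref{app:G} for the proof. The main step of the paper shows that, if $c\sqrt n$ further scores say little about the current threshold, then the coverage law is close to $\cG$. We write $W_1(\mu,\cG)$ for the distance from $\mu$ to $\cG$.

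\begin{proposition}[Rigidity]\label{prop:rigid}
For all $c,\varepsilon>0$, there are $\delta>0$ and $n_0$, depending only on $(\gamma,c,\varepsilon)$, with the following property. For every score sequence, every $n\ge n_0$ and every $r\ge n+c\sqrt n$,
\[
 \bigl\|\E[Z_n\mid\cC_r]-\E[Z_n\mid\cC_n]\bigr\|_2\le\delta
 \quad\Longrightarrow\quad W_1(\mu_n,\cG)\le\varepsilon.
\]
\end{proposition}

The proof, in Appendix~\ref{app:rigid}, records how $Y_n$ changes when scores below the threshold are exchanged for scores above it. In the limit, the hypothesis forces this response to be an analytic function of the number exchanged. Its behavior near zero then determines it everywhere, which leads to a location model.

\begin{theorem}[The Square-Root Transition]\label{thm:window}
Let $w_n=o(n)$.
\begin{enumerate}
\item[(a)] If $\liminf_n w_n/\sqrt n=0$, then $\Lim_w(T)\subset\cK$ for every score sequence $T$, and $\Lim_w(T)=\cK$ for some $T$.
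\item[(b)] If $\liminf_n w_n/\sqrt n>0$, then $\Lim_w(T)\subset\cG$ for every score sequence $T$, and $\Lim_w(T)=\cG$ for some $T$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:window} proves both parts. In each regime, a single exchangeable sequence realizes the entire class. In particular, every law below the normal in convex order is a subsequential limit of standardized coverage, whereas a limit along the full sequence must lie in $\cG$.

\subsection{Exceptional Calibration Sizes}

By Proposition~\ref{prop:rigid}, a coverage law far from $\cG$ must be followed by a rapid gain of information about the threshold. The total available gain is limited, so such sizes are rare.

\begin{theorem}[Number of Exceptional Sizes]\label{thm:count}
For every $\varepsilon>0$, there is $C=C(\gamma,\varepsilon)$ such that, for every score sequence and every $L$,
\[
 \#\{n\le L:\ W_1(\mu_n,\cG)>\varepsilon\}\le C\sqrt L.
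\]
The order is optimal. If $\varepsilon$ is smaller than an absolute constant and $e_L=o(\sqrt L)$, then for some score sequence the count exceeds $e_L$ for infinitely many $L$.
\end{theorem}

The argument appears in Appendix~\ref{app:count}.

\section{Applications}

The three corollaries in this section are proved in Appendix~\ref{app:cor}. All suprema are over infinite score sequences.

\subsection{Sharp Bad-Calibration Probabilities}

Fix $1\le k\le n$. Let $B\sim\beta_{n,k}$, and let $Q$ be its quantile function.

\begin{corollary}[Worst-Case Lower Tail]\label{cor:tail}
For $0<t<k/(n+1)$, let $q(t)\in(0,1)$ be the solution of $q^{-1}\int_0^qQ(u)\,du=t$. Then
\[
 \sup_T\P(D_{n,k}\le t)=q(t)\le e\,\P(B\le t).
\]
No constant smaller than $e$ is valid for all $n$, $k$ and $t$.
\end{corollary}

The quantity $q(t)$ is the classical extremal tail under convex order \citep{mn}, and the factor $e$ is the one-dimensional log-concave form of the inequality of \citet{grunbaum}. The new point is that exchangeable scores approach these bounds. Thus a threshold chosen for failure probability $\delta/e$ under the beta law has failure probability at most $\delta$ for every infinite exchangeable sequence, and no smaller universal correction suffices.

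For $n=30$, $k=28$ and $t=0.85$, we have $\E[B\mid B\le0.896]\approx0.850$. Hence $q(t)\approx\P(B\le0.896)\approx0.38$, which is the value quoted in the introduction.

\subsection{The Smallest Wasserstein Beta Neighborhood}

We can also compute exactly how large a neighborhood in the sense of \citet{ramos} must be to contain all exchangeable models.

\begin{corollary}[Exchangeable Radius]\label{cor:radius}
For every $1\le p<\infty$,
\[
 \sup_T W_p(\nu_{n,k},\beta_{n,k})=\Bigl\|B-\frac k{n+1}\Bigr\|_p.
\]
\end{corollary}

For $p=1$ and $k=k_n$, this radius is asymptotic to $\sigma\sqrt{2/(\pi n)}$. Exchangeability alone therefore permits deformations of the same order as the bounds that \citet{ramos} obtain under mixing, even though the marginal coverage gap is zero.

\subsection{Bad Calibration at Typical Sizes}

For $z>0$, let $t_n(z)=\gamma-z\sigma/\sqrt n$, and let $q_{\cK}(z)$ be the solution of $q^{-1}\int_0^q\Phi^{-1}(u)\,du=-z$. For i.i.d.\ scores, $\P(D_{n,k_n}\le t_n(z))\to\Phi(-z)$.

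\begin{corollary}[Exceptional and Typical Tails]\label{cor:typical}
There is a score sequence such that
\[
 \limsup_{n\to\infty}\P\bigl(D_{n,k_n}\le t_n(z)\bigr)=q_{\cK}(z)\qquad\text{for all }z>0.
\]
On the other hand, for every score sequence and all $z,\varepsilon>0$,
\[
 \P\bigl(D_{n,k_n}\le t_n(z)\bigr)\le q_{\cG}(z)+\varepsilon
\]
for all but $C(\gamma,z,\varepsilon)\sqrt L$ of the sizes $n\le L$. As $z\to\infty$,
\[
 q_{\cK}(z)/\Phi(-z)\to e,\qquad q_{\cG}(z)/\Phi(-z)\to1.
\]
\end{corollary}

When the i.i.d.\ probability is $0.05$, we have $q_{\cK}\approx0.13$ and $q_{\cG}\approx0.062$. When it is $0.01$, the values are about $0.026$ and $0.011$.

\subsubsection{Example: a Gaussian random effect}

Let $T_i=V+E_i$, where $V,E_1,E_2,\dots$ are independent standard normals. Given $\cC_n$, the next score is normal with mean $(n+1)^{-1}\sum_{i\le n}T_i$ and variance $1+1/(n+1)$. With $a=\phi(\Phi^{-1}(\gamma))$, the delta method gives
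\[
 Y_n=Z_n-\frac{a}{\sigma\sqrt n}\sum_{i\le n}E_i+o_{\P}(1).
\]
By \eqref{eq:bahadur}, $\mu_n$ converges to a centered normal law with variance $v=1-a^2/\sigma^2$, which is about $0.66$ for $\gamma=0.9$. So even this model departs from the beta law at first order. The limit is the element of $\cG$ obtained from a normal $\Theta$ with variance $1/v-1$.

\section{Conclusion}

At a prescribed calibration size, exchangeability constrains the realized coverage law, up to closure, only through convex order. Along a fixed sequence, laws away from the Gaussian location class can occur infinitely often, but at only $O(\sqrt L)$ of the first $L$ sizes. The first fact gives the exact cost of dropping independence from calibration-conditional guarantees. The second shows that, in the far tail, most of this cost arises only at rare sizes.

The extremal sequences are artificial, and their role is to show what exchangeability alone can imply. We have not identified which laws in Theorem~\ref{thm:fixed} are attained exactly, or which elements of $\cG$ are limits along the full sequence. We also do not claim that $q_{\cG}(z)$ is sharp at a fixed $z$.

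\appendix
\section{Proofs}

We enlarge the probability space whenever a coupling requires it.

\subsection{Proofs of Lemmas~\ref{lem:stab} and~\ref{lem:step}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
Conditional expectation contracts $L^1$, so we may take $H'=H$. Put $\delta=\P(X\ne X')$, and suppose first that $|H|\le K$. Write the two conditional expectations as $f(X)$ and $g(X')$, with $|f|,|g|\le K$, and let $\psi=\operatorname{sign}(f-g)$. Then
\[
 \E|f(X')-g(X')|=\E[(f(X')-H)\psi(X')]\le\E[(f(X)-H)\psi(X)]+4K\delta=4K\delta.
\]
Also $\E|f(X)-f(X')|\le2K\delta$. For general $H$, truncation at $\pm K$ changes $H$ by at most $\E H^2/(4K)$ in $L^1$. The distance is therefore at most $6K\delta+\E H^2/(2K)$. Minimizing over $K$ gives $2\sqrt{3\delta}\,\|H\|_2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
By the martingale coupling theorem of \citet{strassen}, the relation $\nu\cx\cL(H)$ gives a coupling with $Y\sim\nu$ and $\E[H\mid Y]=Y$. We may represent $Y$ as a Borel function of $(H,\xi)$. By martingale convergence, some finite-valued function $S$ of $Y$ makes $\E[H\mid S]$ arbitrarily close to $Y$ in $L^1$. Approximating the level sets of $S$ by finite unions of rectangles gives a step signal with $\P(S\ne s(H,\xi))$ arbitrarily small. Now apply Lemma~\ref{lem:stab} to each coordinate.
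\end{proof}

\subsection{Proof of Proposition~\ref{prop:encode}}\label{app:encode}

\begin{proof}
Identify the signals with a finite cyclic group, and let $\pi$ be a uniform permutation of $[M]$. Given $\pi$, independently for each $n$-set $H\subset[M]$, choose shares $(y_{\ell,H})_{\ell\in H}$ uniformly subject to
\[
 \sum_{\ell\in H}y_{\ell,H}=S_{\pi^{-1}(H)}.
\]
The tag of $i$ consists of its label $\pi(i)$ and its shares $(y_{\pi(i),H})_{H\ni\pi(i)}$. Number the possible tags $0,\dots,G-1$, and let $t_i$ be the number of the tag of $i$. Take $z$ from Theorem~\ref{thm:hide}, independently of the tags, and set
\[
 x_i=Gz_i+t_i.
\]
These integers are strictly increasing, and their bound does not depend on $S$.

Fix $A=\{a_1<\dots<a_r\}$. The labels $\pi(a_1),\dots,\pi(a_r)$ form a uniform sequence of distinct elements of $[M]$. Condition on $\pi$. If $H\not\subset\pi(A)$, the tags of $A$ contain a proper subset of the shares for $H$, and these are independent and uniform. If $H=\{\pi(a_j):j\in J\}$, they contain all its shares, which are uniform subject to summing to the entry of $S^A$ indexed by $J$.

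This describes the law of $t_A$ by a rule that depends only on $r$ and $S^A$. The rule is defined for any array $s$, and $s$ can be recovered from the tags by summing shares. Let $\kappa_r(s,\cdot)$ be the law of $Gz_{[r]}+t$, where $t$ follows this rule independently of $z$. Property (i) holds because $t$ is recovered modulo $G$. Property (ii) follows from Theorem~\ref{thm:hide}, applied to $A$ and $[r]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

\begin{proof}
Necessity follows from \eqref{eq:proj} and Jensen's inequality. For sufficiency, write $\mathbf B=\mathbf B^N_n$. By Lemma~\ref{lem:step}, applied to $\mathbf B$ or to one of its coordinates, it is enough to approximate the law of $\E[\mathbf B\mid s(\mathbf B,\xi)]$ for a step signal $s$.

Suppose that $N<\infty$. Conditionally on $\xi$, apply Proposition~\ref{prop:encode} with $M=N$ and
\[
 S_A=s\Bigl(\Bigl(\frac{a_k-k}{N-n}\Bigr)_{k\le n},\,\xi\Bigr).
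\]
Set $T_i=x_{\rho(i)}$, where $\rho$ is an independent uniform permutation. This is a score sequence. For $A=\rho([n])$, the sorted calibration sample is $x_A$, and $S_A=s(\mathbf B,\xi)$. Given $(A,\xi)$, couple $x_A$ with $\tilde x\sim\kappa_n(S_A,\cdot)$ so that they differ with probability at most $\varepsilon$. Then $\E[\mathbf B\mid\tilde x]=\E[\mathbf B\mid S_A]$. By Lemma~\ref{lem:stab}, each coordinate of $\mathbf D_n$ is within $4\sqrt\varepsilon$ of its target in $L^1$.

Suppose that $N=\infty$. For large $M$, use the table $S_A=s((a_k/M)_{k\le n},\xi)$. With independent uniforms $U_i$, set
\[
 T_i=x_{\lceil MU_i\rceil}-\bigl(\lceil MU_i\rceil-MU_i\bigr).
\]
This applies one strictly increasing random function to all the $U_i$. Hence $T$ is a score sequence and $F(T_i)=U_i$.

Let $\mathbf B'=(\lceil MU_{n:k}\rceil/M)_{k\le n}$. With probability at least $1-n^2/M$, its coordinates are distinct and define an $n$-set $A$. Given $(\mathbf B',\xi)$ on this event, the sorted sample is equivalent to $x_A$ together with $n$ independent uniform fractional parts. The same coupling and Lemma~\ref{lem:stab} give
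\[
 \bigl\|D_{n,k}-\E[B'_k\mid s(\mathbf B',\xi)]\bigr\|_1\le\frac1M+4\sqrt{\varepsilon+n^2/M}.
\]
As $M\to\infty$, we have $\mathbf B'\to\mathbf B$ and $\P(s(\mathbf B',\xi)\ne s(\mathbf B,\xi))\to0$. Another application of Lemma~\ref{lem:stab} completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:G}}\label{app:G}

\begin{proof}
(i) By martingale convergence, we may assume that $V$ takes finitely many integer values. Let $\Theta'$ be a finite-valued function of $\Theta$ that is close to $\Theta$ in probability. Given $(V,\Theta)$, couple the unit-variance normal laws with means $\Theta$ and $\Theta'$ maximally. This gives a standard normal $Z'$, independent of $(V,\Theta)$, with $\P(Z+\Theta\ne Z'+\Theta')$ small. Then $Z-Z'$ is small in probability, and hence in $L^1$. By Lemma~\ref{lem:stab}, we may assume that $\Theta$ is finite-valued too.

Now let $X=Z+\Theta+KV$, and let $\hat V$ be the integer nearest to $X/K$. The pair $(\hat V,X-K\hat V)$ generates the same $\sigma$-field as $X$. It equals $(V,Z+\Theta)$ with probability tending to one as $K\to\infty$. Thus $\E[Z\mid X]\to\E[Z\mid V,Z+\Theta]$ in $L^1$.

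(ii) For finite-valued $\Theta$, let $s(x)=\E[Z\mid Z+\Theta=x]$ and $Y=s(Z+\Theta)$. Differentiation gives $s'(x)=1-\operatorname{Var}(\Theta\mid Z+\Theta=x)$, which is bounded and at most $1$. Let $g'$ be nonnegative, continuous and compactly supported. Stein's Gaussian integration by parts gives
\[
 \E[Yg(Y)]=\E[Zg(Y)]=\E[g'(Y)s'(Z+\Theta)]\le\E g'(Y).
\]
The inequality between the outer terms passes to $W_1$ limits, so it holds for $Y\sim\mu\in\cG$.

Put $h(t)=\E[Y\one\{Y>t\}]\ge0$. Since $\E Y=0$, Fubini's theorem gives $\E[Yg(Y)]=\int g'h$. Therefore
\begin{equation}\label{eq:stein}
 h(t)\,dt\le\mu(dt)
\end{equation}
as measures. The function $h$ is positive in the interior of the convex hull of the support, which proves the first claim.

Next take $g(y)=\Phi(y\wedge z)/\phi(y\wedge z)$. This function is bounded and absolutely continuous, with derivative $(1+yg(y))\one\{y<z\}\ge0$. By \eqref{eq:stein},
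\[
 \E[Yg(Y)]\le\E[(1+Yg(Y))\one\{Y<z\}].
\]
Hence $zg(z)\P(Y\ge z)\le1-\P(Y\ge z)$, that is, $\P(Y\ge z)\le q_{\cG}(z)$. The class $\cG$ is invariant under reflection, so the lower tail obeys the same bound.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rigid}}\label{app:rigid}

\begin{proof}
Suppose that the statement fails. Then, along a subsequence of $n\to\infty$, there are score sequences depending on $n$, and sizes $r\ge n+c\sqrt n$, such that
\begin{equation}\label{eq:hyp}
 \|\E[Z_n\mid\cC_r]-Y_n\|_2\to0,\qquad W_1(\mu_n,\cG)>\varepsilon.
\end{equation}
We show that a further subsequence of $\mu_n$ converges to an element of $\cG$.

\emph{Step 1: the response function.}
Let $m=\lfloor n^{1/3}\rfloor$ and $p=U_{m:k_m}$, so that $\E(p-\gamma)^2=O(1/m)$. For $i>m$, call $T_i$ \emph{low} if $T_i\le T_{m:k_m}$, and \emph{high} otherwise. Let $\mathcal E$ be generated by $F$, $\cC_m$, the sequence of successive low scores and the sequence of successive high scores. Given $(F,\cC_m)$, the indicators of being low are i.i.d.\ Bernoulli$(p)$ and independent of those two sequences. Thus the number $A$ of low scores among $T_{m+1},\dots,T_n$ is $\operatorname{Bin}(n-m,p)$ given $\mathcal E$.

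Write $Y_n$ as a symmetric Borel function of $n$ scores. For an integer $0\le a\le n-m$, let $f_n(a)$ be its value on the sample formed by $\cC_m$, the first $a$ low scores and the first $n-m-a$ high scores. Set $f_n=0$ at all other real arguments. The function $f_n$ is $\mathcal E$-measurable, and $f_n(A)=Y_n$.

Choose integers $\ell_n\sim\sigma\sqrt n$ such that every fixed positive integer divides $\ell_n$ for all large $n$. Define
\[
 \zeta_n=\frac{(n-m)p-A}{\ell_n},\qquad \omega_n(h)=f_n(A-h\ell_n),\quad h\in\Q.
\]
The difference between $n\gamma-R_n(\gamma)$ and $(n-m)p-A$ has $L^2$ norm at most $\sqrt m+(n\E|p-\gamma|)^{1/2}=o(\sqrt n)$. By \eqref{eq:bahadur}, $\|\zeta_n-Z_n\|_2\to0$.

Pass to a subsequence along which $(\zeta_n,\omega_n)$ converges in law, in $\R\times[-\infty,\infty]^{\Q}$, to a pair $(Z,\omega)$. Then $Z$ is standard normal. The moment bound on $Y_n$ gives $\mu_n\to\cL(\omega(0))$ in $W_1$.

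\emph{Step 2: shifts.}
Let $(\tau_h\omega)(u)=\omega(u+h)$. We claim that, for $h\in\Q$,
\begin{equation}\label{eq:shift}
 \E\,g(Z,\omega)=\E\bigl[g(Z+h,\tau_h\omega)\,e^{-hZ-h^2/2}\bigr]
\end{equation}
whenever $g(Z,\omega)$ is nonnegative or integrable. Both sides define probability measures, so it suffices to treat continuous $g$ with compact support.

For large $n$, the number $h\ell_n$ is an integer. Replacing $A$ by $A-h\ell_n$ changes $(\zeta_n,\omega_n)$ into $(\zeta_n+h,\tau_h\omega_n)$. Work on the $\mathcal E$-measurable event $|p-\gamma|\le m^{-1/4}$, whose probability tends to one, and let $b_n$ be the $\operatorname{Bin}(n-m,p)$ mass function. Reindexing the sum over $A$ gives, for large $n$,
\[
 \E[g(\zeta_n,\omega_n)\mid\mathcal E]
 =\E\Bigl[g(\zeta_n+h,\tau_h\omega_n)\frac{b_n(A-h\ell_n)}{b_n(A)}\Bigm|\mathcal E\Bigr].
\]
There are no boundary terms, because $g$ has compact support. By the de Moivre--Laplace local limit theorem, the ratio is $e^{-h\zeta_n-h^2/2}+o(1)$, uniformly for bounded $\zeta_n$ and for these values of $p$. Taking expectations and limits proves \eqref{eq:shift}.

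In particular, the laws of $\omega$ and $\tau_h\omega$ have the same null sets, and every $\omega(h)$ is finite almost surely.

\emph{Step 3: small shifts are observable.}
Let $c'=c\min(\gamma,1-\gamma)/(4\sigma)$. With probability tending to one, $T_{n+1},\dots,T_r$ include at least $2c'\ell_n$ low scores and at least $2c'\ell_n$ high scores. This event is determined by $\cC_r$. On it, $\cC_r$ also determines $\omega_n(h)$ for all $|h|\le2c'$.

Let $G$ be a bounded continuous function of finitely many of these coordinates. Conditioning on $\cC_r$ and using \eqref{eq:hyp} gives $\E[(Z_n-Y_n)G(\omega_n)]\to0$. By uniform integrability, $\E[(Z-\omega(0))G(\omega)]=0$. Hence
\begin{equation}\label{eq:local}
 \E\bigl[Z\bigm|\omega(h):|h|\le2c'\bigr]=\omega(0).
\end{equation}

\emph{Step 4: analytic continuation.}
Let $I=\Q\cap[-c',c']$, and let $\mathcal H$ be generated by $(\omega(h))_{h\in I}$. Fix $h\in I$ and a bounded Borel function $G$ of the coordinates in $I$. Then $G(\tau_{-h}\omega)$ depends only on coordinates in $[-2c',2c']$. Apply \eqref{eq:local} and \eqref{eq:shift} to $g(z,\omega)=(z-\omega(0))G(\tau_{-h}\omega)$. This yields
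\[
 \E\bigl[(Z+h-\omega(h))\,e^{-hZ}\,G(\omega)\bigr]=0.
\]
Let $\Pi$ be the conditional law of $Z$ given $\mathcal H$. It follows that almost surely, for all $h\in I$,
\[
 \omega(h)=\Lambda(h):=h+\frac{\int ze^{-hz}\,\Pi(dz)}{\int e^{-hz}\,\Pi(dz)}.
\]
Since $\int e^{z^2/4}\,\Pi(dz)<\infty$ almost surely, $\Lambda$ is real analytic on all of $\R$.

Thus $\omega$ almost surely agrees on $I$ with a function analytic on $\R$. By Step 2, so does $\tau_u\omega$, simultaneously for all $u\in\Q$. In other words, $\omega$ agrees on each set $u+I$ with a function analytic on $\R$. For $|u-u'|\le c'$, the two functions agree on the rationals of an interval, so they coincide. Therefore $\omega=\Lambda$ on all of $\Q$. The whole of $\omega$ is then $\mathcal H$-measurable up to null sets, and \eqref{eq:local} becomes
\begin{equation}\label{eq:global}
 \E[Z\mid\omega]=\omega(0).
\end{equation}
From now on, we identify $\omega$ with its continuous extension $\Lambda$.

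\emph{Step 5: the location model.}
Let $\chi=\omega(\cdot-Z)$, a random element of $C(\R)$. It is unchanged when $(Z,\omega)$ is replaced by $(Z+h,\tau_h\omega)$. For bounded Borel $G\ge0$ and compactly supported continuous $\psi$, identity \eqref{eq:shift} therefore gives
\[
 \E\Bigl[G(\chi)\frac{\psi(Z)}{\phi(Z)}\Bigr]=\E\Bigl[G(\chi)\frac{\psi(Z+h)}{\phi(Z)}\Bigr],\qquad h\in\Q.
\]
As a functional of $\psi$, the left side is a Radon measure invariant under rational translations. It is thus a multiple of Lebesgue measure. This says that $Z$ is independent of $\chi$.

Let $\Theta$ be uniform on $[-K,K]$ and independent of $(Z,\omega)$, and put $V=\chi(\cdot-\Theta)$. Then $(V,\Theta)$ is independent of $Z$, and $\omega=V(\cdot+Z+\Theta)$. Consequently,
\[
 \E[Z\mid\omega,Z+\Theta]=\E[Z\mid V,Z+\Theta],
\]
and the law of this variable lies in $\cG$ by Proposition~\ref{prop:G}(i).

Finally, couple $Z+\Theta$ with a variable $\Theta'$ that is uniform on $[-K,K]$ and independent of $(Z,\omega)$, so that $\P(Z+\Theta\ne\Theta')\le\E|Z|/(2K)$. By Lemma~\ref{lem:stab} and \eqref{eq:global}, $\E[Z\mid\omega,Z+\Theta]\to\omega(0)$ in $L^1$ as $K\to\infty$. Hence $\cL(\omega(0))\in\cG$, contradicting \eqref{eq:hyp}.
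\end{proof}

\subsection{Proof of Theorem~\ref{thm:window}}\label{app:window}

\begin{proof}
\emph{Step 1: the inclusions.}
We have $\mu_n\cx\cL(Z_n)$, and $\cL(Z_n)\to\cL(Z)$ in $W_1$. Thus $\Lim_w(T)\subset\cK$.

In case (b), let $\mu\in\Lim_w(T)$. Along a subsequence, both $\mu_n$ and $\mu_r$ tend to $\mu$, where $r=n+w_n$. The fourth-moment bound gives $\E Y_r^2-\E Y_n^2\to0$. By orthogonality and \eqref{eq:slow},
\[
 \|\E[Z_n\mid\cC_r]-Y_n\|_2^2=\|\E[Z_n\mid\cC_r]\|_2^2-\E Y_n^2=\E Y_r^2-\E Y_n^2+o(1)\to0.
\]
Proposition~\ref{prop:rigid} now gives $\mu\in\cG$.

\emph{Step 2: targets and signals.}
In case (a), a \emph{target} is the law of $\E[Z\mid s(Z,\xi)]$ for a step signal $s$, and we restrict $n$ to a subsequence on which $w_n=o(\sqrt n)$. In case (b), a target is the law of $\E[Z\mid Z+\Theta]$, where $\Theta$ is a finite-valued function of $\xi$. Targets are dense in $\cK$ by Lemma~\ref{lem:step}, and in $\cG$ by definition.

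For $u=(u_1<\dots<u_n)$, define the signal
\[
 g_n(u,\xi)=
 \begin{cases}
 s\bigl(\sqrt n(u_{k_n}-\gamma)/\sigma,\ \xi\bigr)&\text{in case (a)},\\
 \#\{j:u_j\le p\},\quad p=\gamma-\sigma\Theta/\sqrt n,&\text{in case (b)}.
 \end{cases}
\]
For $r\ge n$, let $\Sigma_r$ be the array of values $g_n((U_{r:j})_{j\in J},\xi)$, indexed by the $n$-sets $J\subset[r]$.

A \emph{layer} is a random step function $\Gamma(u)=x_{c(u)}$ on $(0,1)$. Here $c(u)-1$ counts how many of $M-1$ i.i.d.\ uniform jump points lie below $u$, and $x_1<\dots<x_M$ are bounded random nonnegative integers, independent of the jump points. The score sequence will be built from independent layers. We first check that earlier layers do not interfere with a new signal.

\emph{Step 3: one signal in the presence of earlier layers.}
Fix a target and finitely many independent layers, independent of $(U_i)$ and $\xi$. Let $O$ be the list of their values at $U_{r:1},\dots,U_{r:r}$. We claim that
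\begin{equation}\label{eq:claim}
 \cL\bigl(\E[Z_r\mid O,\Sigma_r]\bigr)\longrightarrow\text{the target}
\end{equation}
in $W_1$ as $n\to\infty$, uniformly over $n\le r\le n+w_n$.

It suffices to consider an arbitrary choice $r=r(n)$ in this range. Let $d$ be the total number of jump points, and put $r'=r+d$. In this step only, regard the jump points as $U_{r+1},\dots,U_{r'}$. Then $O$ is a function of the step values and of the relative order of $U_1,\dots,U_{r'}$. Hence $O$ is independent of $(U_{r':1},\dots,U_{r':r'},\xi)$. Also $\|Z_r-Z_{r'}\|_2\to0$ by \eqref{eq:slow}.

In case (a), the $k_n$-th smallest element of any $n$-subset of $U_1,\dots,U_{r'}$ lies in
\[
 [U_{r':k_n},\ U_{r':k_n+r'-n}].
\]
This interval contains $U_{r':k_{r'}}$, and its expected length is $(r'-n)/(r'+1)=o(n^{-1/2})$. Since $s$ is a step signal and $Z_{r'}$ is asymptotically normal, all entries of $\Sigma_r$ equal $s(Z_{r'},\xi)$ with probability tending to one. By Lemma~\ref{lem:stab} and the independence of $O$,
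\[
 \bigl\|\E[Z_r\mid O,\Sigma_r]-\E[Z_{r'}\mid s(Z_{r'},\xi)]\bigr\|_1\to0.
\]
Couple $Z_{r'}$ with $Z$ through their quantile functions, independently of $\xi$. Lemma~\ref{lem:stab} then gives \eqref{eq:claim}.

In case (b), $\Sigma_r$ and $R_r(p)$ determine each other. Indeed, the entry indexed by $J$ is $|J\cap[R_r(p)]|$, and the entries sum to $\binom{r-1}{n-1}R_r(p)$. With probability tending to one, two further events occur: no jump point lies between $p$ and $U_{r:k_r}$, and every step of every fixed layer contains one of $U_1,\dots,U_r$. On these events,
\[
 R_{r'}(p)=R_r(p)+j(O),
\]
where $j(O)$ counts the changes of value along $U_{r:1},\dots,U_{r:k_r}$, summed over the layers. Conditioning on $(O,\Sigma_r)$ is the same as conditioning on $(O,R_r(p)+j(O))$. By Lemma~\ref{lem:stab} and the independence of $O$,
\[
 \bigl\|\E[Z_r\mid O,\Sigma_r]-\E[Z_{r'}\mid R_{r'}(p)]\bigr\|_1\to0.
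\]
Let $\eta$ be an independent uniform variable on $(-1/2,1/2)$, and set
\[
 X=\frac{r'\gamma-R_{r'}(p)+\eta}{\sigma\sqrt{r'}}.
\]
Then $\E[Z_{r'}\mid R_{r'}(p)]=\E[Z_{r'}\mid X]$. Given $\Theta$, the local limit theorem and Scheff\'e's lemma show that the law of $X$ converges in total variation to the normal law with mean $\Theta$ and variance one. We can therefore construct a standard normal $Z$, independent of $\Theta$, with $\P(X\ne Z+\Theta)\to0$.

Given $\Theta$, the variable $R_{r'}(\gamma)-R_{r'}(p)$ has mean $r'\sigma\Theta/\sqrt n$ and variance $O(\sqrt n)$. So \eqref{eq:bahadur} gives $X-\Theta-Z_{r'}\to0$ in probability. Thus $\|Z_{r'}-Z\|_1\to0$, and Lemma~\ref{lem:stab} gives \eqref{eq:claim}.

\emph{Step 4: one sequence for all targets.}
List a countable dense set of targets, repeating each infinitely often. Suppose that the layers $\Gamma_1,\dots,\Gamma_{l-1}$ have been defined. Take the $l$-th target, with a new independent seed $\xi_l$. Choose $n_l>n_{l-1}+w_{n_{l-1}}$ so large that the error in \eqref{eq:claim}, for these earlier layers, is at most $1/l$.

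Next choose the number of steps $M_l$ so large that, with probability at least $1-2^{-l}$, both of the following hold:
\begin{itemize}
\item the points $U_i$, $i\le n_l+w_{n_l}$, lie in distinct steps of the new layer;
\item on every $n_l$-subset of these points, the value of $g_{n_l}(\cdot,\xi_l)$ is unchanged when each $U_i$ is replaced by $c(U_i)/M_l$.
\end{itemize}
This is possible because $c(U_i)/M\to U_i$ in probability as $M\to\infty$, and because the signal is almost surely locally constant at each of the finitely many subsets. Conditionally on $\xi_l$, draw the step values of $\Gamma_l$ from Proposition~\ref{prop:encode}, with $\varepsilon=2^{-l}$ and the table $S_A=g_{n_l}((a_k/M_l)_k,\xi_l)$.

Let $b_l$ bound $\Gamma_l$, and define
\[
 \delta_l=\prod_{j\le l}(b_j+2)^{-1},\qquad \Gamma=\sum_{l\ge1}\delta_l\Gamma_l,\qquad T_i=\Gamma(U_i).
\]
Since $\sum_{j>l}\delta_jb_j<\delta_l$, the number $\Gamma(u)$ determines every digit $\Gamma_l(u)$. The jump points are almost surely dense, so $\Gamma$ is strictly increasing. Thus $T$ is a score sequence and $F(T_i)=U_i$.

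Fix $n_l\le r\le n_l+w_{n_l}$. The sorted sample of size $r$ is equivalent to $(O_j)_{j\ge1}$, where $O_j=(\Gamma_j(U_{r:k}))_{k\le r}$. Condition on all the $U_i$, all jump points, all seeds and the layers before $l$. The remaining step values are then independent across layers.

By Proposition~\ref{prop:encode}, we can couple $O_l$ with a draw $\tilde O_l$ from the kernel of layer $l$ at the array $\Sigma_r$. For $j>l$ we have $r<n_j$, so we can couple $O_j$ with a draw $\tilde O_j$ from the kernel of layer $j$ at the empty array. These draws are conditionally independent. The unconditional probability of any mismatch is at most $\sum_{j\ge l}2\cdot2^{-j}=2^{2-l}$.

The draws $\tilde O_j$ with $j>l$ are independent noise, and $\tilde O_l$ carries exactly the information in $\Sigma_r$. Lemma~\ref{lem:stab} therefore gives
\[
 \bigl\|Y_r-\E[Z_r\mid O_1,\dots,O_{l-1},\Sigma_r]\bigr\|_1\le8\cdot2^{-l/2}\,\|Z_r\|_2.
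\]
Hence the distance from $\mu_r$ to the $l$-th target tends to zero, uniformly over the $l$-th window. Every listed target belongs to $\Lim_w(T)$. This set is closed, so it is the entire class.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:count}}\label{app:count}

\begin{proof}
Take $\delta$ and $n_0$ from Proposition~\ref{prop:rigid} with $c=1$. By \eqref{eq:slow}, after enlarging $n_0$ there is $\lambda\in(0,1)$ such that
\[
 \|Z_n-Z_s\|_2\le\delta/3\qquad\text{for }n_0\le s\le n\le(1+\lambda)s.
\]
These constants do not depend on the score sequence. Fix $s\ge n_0$, and put $j=\lceil\sqrt{2s}\rceil$ and $v_n=\|\E[Z_s\mid\cC_n]\|_2^2$. The sequence $v_n$ is nondecreasing and bounded by $\E Z_s^2$.

If $n\in[s,(1+\lambda)s]$ and $W_1(\mu_n,\cG)>\varepsilon$, then
\[
 \delta<\bigl\|\E[Z_n\mid\cC_{n+j}]-\E[Z_n\mid\cC_n]\bigr\|_2\le(v_{n+j}-v_n)^{1/2}+2\delta/3.
\]
Thus $v_{n+j}-v_n>\delta^2/9$. Since $\sum_n(v_{n+j}-v_n)\le j\,\E Z_s^2$, the block contains at most $9j\,\E Z_s^2/\delta^2=O(\sqrt s)$ exceptional sizes. Summing over geometrically growing blocks that cover $[n_0,L]$ proves the upper bound.

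For optimality, let $\mu$ be the law of $\E[Z\mid\operatorname{sign}Z]$. It belongs to $\cK$. Its support consists of two points, so $W_1(\mu,\cG)>0$ by Proposition~\ref{prop:G}(ii). Let $\varepsilon<W_1(\mu,\cG)$, and apply Theorem~\ref{thm:window}(a) with $w_n=\lceil|e_{2n}|\rceil$. For infinitely many $n$, all $w_n+1$ sizes in $[n,n+w_n]\subset[1,2n]$ are exceptional. Taking $L=2n$ finishes the proof.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:tail}--\ref{cor:typical}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:tail}]
The function $q\mapsto q^{-1}\int_0^qQ$ increases continuously and strictly from $0$ to $k/(n+1)$. Suppose that the event $E=\{D_{n,k}\le t\}$ has probability $q>0$. By \eqref{eq:proj},
\[
 t\ge\E[U_{n:k}\mid E]\ge q^{-1}\int_0^qQ,
\]
so $q\le q(t)$. Conversely, let $0<t'<t$. The law of $\E[B\mid\one\{B\le Q(q(t'))\}]$ lies below $\beta_{n,k}$ in convex order and has mass $q(t')$ at $t'$. Theorem~\ref{thm:fixed} and the portmanteau theorem, applied to $(-\infty,t)$, show that the supremum is at least $q(t')$. Now let $t'\uparrow t$.

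The density of $B$ is log-concave, and hence so is its distribution function $F_B$. With $q=q(t)$, Jensen's inequality gives
\[
 \log F_B(t)\ge q^{-1}\int_0^q\log F_B(Q(u))\,du=\log q-1.
\]
For $k=n$, we have $F_B(t)=t^n$ and $q(t)=(1+1/n)^nt^n$. The constant $e$ is therefore optimal.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:radius}]
On $[0,1]$, all the distances $W_p$ induce the same topology. By Theorem~\ref{thm:fixed}, we must therefore maximize $\int_0^1|Q_\nu-Q|^p$ over the quantile functions $Q_\nu$ of laws $\nu\cx\beta_{n,k}$. The point mass at $\E B$ gives the claimed value.

For the upper bound, we use the following result of \citet[Prop.~1 and Thm.~1]{kms}. These quantile functions form a compact convex subset of $L^1$, and each extreme point is obtained by replacing $Q$ with its average on each of countably many disjoint intervals. Our objective is convex and continuous, so it is maximized at an extreme point. It remains to show that an interval $[a,a+\ell]$ contributes at most $\ell\,\E|B-\E B|^p$.

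We may assume that $\ell<1$. By log-concavity, $J=1/Q'$ is nonnegative and concave. Writing $a+\ell v=\ell v+(1-\ell)\frac a{1-\ell}$ gives $J(a+\ell v)\ge\ell J(v)$ for $v\in(0,1)$. Hence both $Q(a+\ell v)$ and $Q(v)-Q(a+\ell v)$ are nondecreasing in $v$. Let $X$ and $\Delta$ be these two functions after centering on $[0,1]$. With $\psi=|\cdot|^p$ and $\psi'$ its right derivative,
\[
 \E|B-\E B|^p=\int_0^1\psi(X+\Delta)\ge\int_0^1\psi(X)+\int_0^1\psi'(X)\Delta\ge\int_0^1\psi(X).
\]
The last step uses that two nondecreasing functions have nonnegative covariance. The interval contributes $\ell\int_0^1\psi(X)$, as required.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:typical}]
The event in question is $\{Y_n\le-z\}$. Take the sequence of Theorem~\ref{thm:window}(a) with $w\equiv0$. The laws $\mu_n$ are relatively compact in $W_1$, and their subsequential limits are exactly $\cK$. The argument for Corollary~\ref{cor:tail}, with $\Phi^{-1}$ in place of $Q$, shows that every $\mu\in\cK$ has $\mu((-\infty,-z])\le q_{\cK}(z)$. It also gives, for each $z'>z$, an element of $\cK$ with mass $q_{\cK}(z')$ at $-z'$. The portmanteau theorem yields the first claim.

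For the second, let $0<\eta<z$. Coupling, Markov's inequality and Proposition~\ref{prop:G}(ii) give
\[
 \P(Y_n\le-z)\le q_{\cG}(z-\eta)+W_1(\mu_n,\cG)/\eta.
\]
Choose $\eta$ so that the first term is at most $q_{\cG}(z)+\varepsilon/2$, and apply Theorem~\ref{thm:count} with tolerance $\varepsilon\eta/2$.

Finally, $\Phi(-z)\sim\phi(z)/z\sim q_{\cG}(z)$. If $q_{\cK}(z)=\Phi(-u)$, then $z=\phi(u)/\Phi(-u)=u+u^{-1}+O(u^{-3})$. Therefore $q_{\cK}(z)/\Phi(-z)\sim e^{(z^2-u^2)/2}\to e$.
\end{proof}

\end{document}
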